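# Generating the efficient set of multicriteria generalized fractional programs: compactness and sharp smoothed bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the maximization of $q\ge2$ criteria over a polytope, each criterion being affine or a ratio $u^\alpha/v^\beta$ of powers of positive affine functions, with $0<\alpha<\beta$. The efficient set is proved to be compact and connected for every $q$. For fixed $q$ and normalized data, we then perturb the numerators and the right-hand sides by Gaussian noise of sizes $\sigma$ and $\tau$. The expected number of faces whose relative interior meets the efficient set is at most $(\sigma\tau)^{-(q-1)/2}$, times a polynomial in the dimensions and in the logarithmic ranges of the denominators. Starting from one efficient point, the whole set is generated with an expected number of arithmetic operations of the same form. With one arbitrary continuous quasiconcave criterion, left unperturbed, and $q-1$ perturbed affine ones, the exponent in the face count is $q/2$. Both exponents are optimal among bounds polynomial in the dimensions. For one ratio and one linear criterion with rational data, the frontier is generated with polynomial delay, without any perturbation.

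**Keywords** Multicriteria programming · Generalized fractional programming · Quasiconcavity · Smoothed analysis

**Mathematics Subject Classification** 90C29 · 90C31 · 90C32

## 1 Introduction

Bicriteria fractional programs have long been solved by following a connected path of efficient points (see [9]). Cambini, Carosi and Martein [8] did so for the problem

$$P:\quad \max\left(\frac{(c^Tx+c_0)^\alpha}{(d^Tx+d_0)^\beta},\ a^Tx\right),\qquad x\in X,$$

where $0<\alpha<\beta$ and both affine functions in the ratio are positive on the polytope $X$. They characterized the efficient set, obtained its compactness and connectedness, and generated it by a simplex-like method. Their only complexity guarantee is that no vertex or edge is visited twice, although the paths in their experiments are short.

In this paper compactness, connectedness and exact generation are extended to any number $q$ of criteria of these two kinds. For fixed $q$, finiteness is replaced by a bound that is polynomial in expectation under Gaussian perturbations of normalized data, and the best exponent of the noise is determined. The constraint matrix and the denominators are never perturbed. A second sharp bound, with a different exponent, covers one arbitrary continuous quasiconcave criterion together with perturbed affine ones. Finally, for every rational instance of $P$, the arcs of the frontier are listed with polynomial delay, as was known for bicriteria linear programs [6].

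Connectedness of the frontier for semistrictly quasiconcave criteria is due to Benoist [3], and we use his theorem. Our topological contribution is compactness, which fails for linear fractional criteria (see [10]).

Smoothed analysis was introduced in [17]. Smoothed bounds are known for Pareto optima of integer programs [7, 16], for low-dimensional projections of integral polytopes [13] and for the Lasso path [14]. The closest works are those of Bach and Huiberts [2] and of Bach, Black, Huiberts and Kafer [1] on the shadow path between two linear objectives. We borrow from them the idea that noise produces large multipliers and large slacks, which separate the solutions. We do not improve their bounds for linear programming. The difficulty here is that the criteria are not concave, so that efficient points need not be vertices or maximize a weighted sum. Our packing arguments are in the spirit of Dudley [11], and the one for ratios uses the monotonicity exploited for linear fractional problems in [18].

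Section 2 contains the two general bounds, and Section 3 deals with the generalized fractional class. The algorithms are presented in Section 4, while Section 5 gives the examples which show that the results are sharp.

## 2 Counting results for a general multicriteria problem

In this section we count the faces visited by the efficient set of the problem

$$\max\ f(x)=(f_1(x),\dots,f_q(x)),\qquad x\in X=\{x\in\Omega: Ax\le b\}. \tag{1}$$

Here $q\ge2$, $\Omega$ is a nonempty compact convex subset of the Euclidean unit ball of $\mathbb R^n$, and the rows $A_1,\dots,A_m$ of $A$ have norm at most 1.

**Definition 1** A point $x\in X$ is *efficient* if no $z\in X$ satisfies $f(z)\ge f(x)$ and $f(z)\ne f(x)$. The efficient points form the set $X_E$, and $f(X_E)$ is the *efficient frontier*. We put

$$I(x)=\{i:A_ix=b_i\},\qquad N=\#\{I(x):x\in X_E\}.$$

If $\{x:Ax\le b\}\subseteq\Omega$, then $N$ is the number of faces of $X$ whose relative interior meets $X_E$.

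The random data are $b$ and the affine functions $u_j(x)=c_j^Tx+c_{j0}$. All their entries are independent Gaussian variables. Each $b_i$ has arbitrary mean and standard deviation $\tau\in(0,1]$. Each vector $(c_j,c_{j0})$ has a mean of norm at most 1, and its entries have standard deviation $\sigma\in(0,n^{-1/2}]$. Two models are considered.

- **Model Q.** The function $f_1$ is fixed, continuous and quasiconcave on $\Omega$, and $f_j=u_j$ for $j\ge2$.
- **Model F.** For every $j$, $f_j=u_j/D_j$, where $D_j$ is fixed, continuous, convex and positive on $\Omega$.

We write $C_q$ for positive constants depending only on $q$, and we set

$$\Lambda=\frac{n^2\sqrt m\,\ln(m+1)}{\sigma\tau},\qquad h=\sqrt{2n\ln(m+1)},\qquad \mu=\frac{\tau}{h\sqrt{2m}},\qquad \eta=\frac{\sigma}{2hn\sqrt q}.$$

Then $h>1$ and $\varepsilon:=\eta\mu=(4\sqrt{2q}\,\Lambda)^{-1}<1$. The variable $M=1+\sqrt2\sum_j\|(c_j,c_{j0})\|$ bounds $\sum_j|u_j|$ on $\Omega$. Since $\sigma^2(n+1)\le2$, we have $\mathbb E M^q\le C_q$. All the events below are projections of Borel sets, hence Lebesgue measurable.

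If the rows of $A_I$ are dependent, the system $A_Ix=b_I$ is almost surely inconsistent. So, almost surely, every active set has independent rows and at most $n$ elements.

For $|I|\le n$ let $s_I(z)=\sum_{i\in I}(b_i-A_iz)$, and let $T_I$ be the following transformation of the data:

$$b_i\mapsto b_i+\mu\quad(i\notin I),\qquad u_j\mapsto u_j-\eta s_I\quad(\text{every random }u_j).$$

The entries $b_I$ are unchanged.

**Lemma 1** *For $|I|\le n$ let $E_I,G_I$ be events with $T_I(E_I)\subseteq G_I$. Assume that on $E_I$ the set $I$ is the active set of a point of $X$. Then*

$$\sum_I\mathbb P(E_I)\le1+5\sum_I\mathbb P(G_I).$$

*Proof* Let $Z$ be a standard Gaussian vector and let $\|v\|\le1/h$. Since $\mathbb P(v^TZ>1)\le e^{-h^2/2}$, every measurable set $E$ satisfies

$$\mathbb P(Z\in E+v)=\mathbb E\big[1_E(Z)e^{-v^TZ-\|v\|^2/2}\big]\ge e^{-3/2}\big(\mathbb P(Z\in E)-e^{-h^2/2}\big).$$

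Condition on $b_I$. We may assume $|b_i|\le1$ for $i\in I$, since otherwise $E_I$ cannot occur. Now $T_I$ is a translation of the remaining data. Measured in standard deviations, its squared length is at most

$$m\mu^2/\tau^2+2qn^2\eta^2/\sigma^2=1/h^2.$$

Hence $\mathbb P(E_I)\le5\,\mathbb P(G_I)+(m+1)^{-n}$. There are at most $(m+1)^n$ sets $I$, and summing gives the result. ∎

We call $x\in X$ an *$I$-point* if $A_Ix=b_I$ and $b_i-A_ix\ge\mu$ for all $i\notin I$. If $I\ne I'$ have the same cardinality, then $I\setminus I'\neq\emptyset$. Therefore

$$\eta\, s_I(x')\ge\varepsilon\quad\text{for every $I'$-point }x'. \tag{2}$$

The first bound does not depend on $f_1$ in any way.

**Theorem 1** *In Model Q, $\ \mathbb EN\le C_q\,n\,\Lambda^{q/2}$.*

*Proof* Write $u=(u_2,\dots,u_q)$. Let $E_I$ be the event that $I$ is the active set of an efficient point. Let $G_I$ be the event that there are an $I$-point $x$ and a unit vector $w\in\mathbb R^{q-1}_+$ such that

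$$w^T(u(z)-u(x))\le-\eta s_I(z)\quad\text{for all }z\in X\text{ with }f_1(z)\ge f_1(x). \tag{3}$$

We first show that $T_I(E_I)\subseteq G_I$. Let $x$ be efficient with $I(x)=I$. The set $C=\{z\in\Omega:f_1(z)\ge f_1(x)\}$ is convex, and $u(C\cap X)-u(x)$ misses the open positive orthant. Separation gives a unit vector $w\ge0$ with $w^T(u(z)-u(x))\le0$ on $C\cap X$.

This inequality extends to every $z\in C$ with $A_Iz\le b_I$, because an initial part of $[x,z]$ lies in $C\cap X$. After $T_I$ is applied, $x$ is an $I$-point. Moreover (3) holds, since $s_I(x)=0$, $s_I(z)\ge0$ and $\sum_jw_j\ge1$.

We now fix the data and count the sets $I$ of a given cardinality for which $G_I$ occurs. Choose one witness $(x^k,w^k)$ for each set, numbered so that $f_1(x^k)$ is nondecreasing. Put $y^k=u(x^k)/M$ and $\delta=\varepsilon/M$. By (2) and (3),

$$(w^k)^T(y^l-y^k)\le-\delta\qquad(k<l).$$

Let $\mathbb B$ be the unit ball of $\mathbb R^{q-1}$. The cap

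$$\{y\in y^k+\mathbb B:\ (w^k)^T(y-y^k)>1-\delta\}$$

misses $y^l+\mathbb B$ for every $l>k$. These caps are therefore disjoint subsets of $2\mathbb B$. Each contains the interior of a cone of height $\delta$ and base radius $\sqrt\delta$, so its volume is at least $\delta^{q/2}/C_q$. (For $q=2$ the cap is an interval of length $\delta$.)

Thus at most $C_q(n+1)(M/\varepsilon)^{q/2}$ events $G_I$ occur. Taking expectations and applying Lemma 1 completes the proof. ∎

For ratios with perturbed numerators the exponent is smaller. In Model F put

$$K=\prod_{j=1}^q\Big(1+\log_2\frac{\max_\Omega D_j}{\min_\Omega D_j}\Big).$$

**Theorem 2** *In Model F, let $N^+$ be the number of active sets of those efficient points $x$ for which $u_j(x)\ge0$ whenever $D_j$ is not affine. Then*

$$\mathbb EN^+\le C_q\,nK\Lambda^{(q-1)/2}.$$

*Proof* Let $E_I$ be the event that $I$ is counted by $N^+$. Let $G_I$ be the event that there are an $I$-point $x$ and $w\in\mathbb R^q_+\setminus\{0\}$ such that

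$$\sum_jw_jD_j(z)\big(f_j(z)-f_j(x)\big)\le-\eta s_I(z)\sum_jw_j\quad\text{for all }z\in X. \tag{4}$$

Let $x$ be a witness of $E_I$. The functions

$$\psi_j(z)=u_j(z)-f_j(x)D_j(z)=D_j(z)\big(f_j(z)-f_j(x)\big)$$

are concave and vanish at $x$, and at no point of $X$ are they all positive. Separating the convex set $\psi(X)-\mathbb R^q_+$ from the open positive orthant gives $w\ge0$, $w\ne0$, with $\sum_j w_j\psi_j\le0$ on $X$. By concavity this remains true on $\{z\in\Omega:A_Iz\le b_I\}$. The map $T_I$ preserves $f(x)$ and replaces $\psi_j$ by $\psi_j-\eta s_I$. Hence $T_I(E_I)\subseteq G_I$.

Now fix the data and choose a witness $(x,w)$ for each $G_I$ which occurs. Let $\delta_j$ be the number of the form $2^k\min_\Omega D_j$, with $k$ an integer, such that $\delta_j\le D_j(x)<2\delta_j$. Put

$$t_j=\frac{w_j\delta_j}{D_j(x)},\qquad y_j=\frac{\delta_jf_j(x)}M,$$

and scale $w$ so that $\max_jt_j=1$. Then $\sum_j w_j\ge1$ and $|y_j|\le1$. Classify the witnesses by $|I|$, by $(\delta_1,\dots,\delta_q)$ and by one index $j^*$ with $t_{j^*}=1$. There are at most $(n+1)Kq$ classes.

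Take the witnesses $x,x'$ of two distinct sets in one class, and put $\chi_j=D_j(x)D_j(x')/\delta_j^2\in[1,4)$. By (2) and (4),

$$\sum_j\chi_jt_j(y_j'-y_j)\le-\frac\varepsilon M,\qquad \sum_j\chi_jt'_j(y_j-y'_j)\le-\frac\varepsilon M.$$

Adding these inequalities, and using $t_{j^*}=t'_{j^*}$, we get

$$\sum_{j\ne j^*}\chi_j(t_j'-t_j)(y_j'-y_j)\ge\frac{2\varepsilon}M.$$

For real $r,s$ and $0\le\chi\le4$ we have $(r+s)^2\ge\chi rs$. So the points $(t_j+y_j)_{j\ne j^*}\in[-1,2]^{q-1}$ arising from one class have mutual distances at least $\sqrt{2\varepsilon/M}$. A class thus has at most $C_q(M/\varepsilon)^{(q-1)/2}$ members. The result follows by taking expectations and applying Lemma 1. ∎

## 3 A generalized fractional multicriteria problem: statement and properties

Let us now consider

$$P_q:\quad\max\ (f_1(x),\dots,f_q(x)),\qquad x\in X=\{x\in\mathbb R^n:Ax\le b\},$$

where $X$ is nonempty and compact. With $u_j(x)=c_j^Tx+c_{j0}$ and $v_j(x)=d_j^Tx+d_{j0}$, each criterion is either

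- *fractional*: $f_j=u_j^{\alpha_j}/v_j^{\beta_j}$, where $0<\alpha_j<\beta_j$ and $u_j,v_j>0$ on $X$; or
- *affine*: $f_j=u_j$, in which case we put $v_j\equiv1$ and $d_j=0$.

Problem $P$ is the case of one criterion of each kind. Raising a fractional criterion to the power $1/\alpha_j$ preserves $X_E$ and changes the frontier by a homeomorphism. We therefore write $f_j=u_j/v_j^{p_j}$, where $p_j=\beta_j/\alpha_j>1$ for fractional criteria and $p_j=1$ for affine ones. The gradient of $f_j$ is a positive multiple of

$$g_j(x)=v_j(x)c_j-p_ju_j(x)d_j,$$

which is an affine function of $x$.

**Lemma 2** *Let $x,x+e\in X$ and $f_j(x+e)\ge f_j(x)$. Then either $c_j^Te=d_j^Te=0$ or $g_j(x)^Te>0$.*

*Proof* If $d_j^Te=0$, then $c_j^Te\ge0$ and $g_j(x)^Te=v_j(x)c_j^Te$. Otherwise $f_j$ is fractional, and the strict Bernoulli inequality gives

$$u_j(x)+c_j^Te\ \ge\ u_j(x)\Big(1+\frac{d_j^Te}{v_j(x)}\Big)^{p_j}>\ u_j(x)+p_j\frac{u_j(x)}{v_j(x)}d_j^Te.\qquad∎$$

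In particular $f_j$ is pseudoconcave, as shown in [8], and hence semistrictly quasiconcave. Moreover, all its maximizers on a convex subset of $X$ have the same value of $(u_j,v_j)$; compare [8, Theorem 8].

**Theorem 3** *For every instance of $P_q$, the sets $X_E$ and $f(X_E)$ are nonempty, compact and connected.*

*Proof* Any maximizer of $\sum_j f_j$ is efficient. Suppose that $x\in X$ is dominated by $x+e\in X$. By Lemma 2, each $j$ satisfies $c_j^Te=d_j^Te=0$ or $g_j(x)^Te>0$, and the second alternative holds for some $j$.

For $x'\in X$ near $x$ these strict inequalities persist. Also $I(x')\subseteq I(x)$, so $e$ is a feasible direction at $x'$. Hence $x'+se$ dominates $x'$ for small $s>0$. Thus $X\setminus X_E$ is open in $X$, and both $X_E$ and $f(X_E)$ are compact.

By [3], the efficient frontier of finitely many continuous semistrictly quasiconcave functions on a compact convex set is connected. For $y\in f(X_E)$ the fibre $f^{-1}(y)=\{x\in X:f(x)\ge y\}$ is convex. If $X_E$ were the union of two disjoint nonempty compact sets, each fibre would lie in one of them. Their images would then disconnect $f(X_E)$, a contradiction. ∎

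To define a *perturbed instance* of $P_q$, fix $\Omega$ and $A$ as in Section 2, together with the exponents and the functions $v_j$, which are assumed positive on $\Omega$. Then draw $b,u_1,\dots,u_q$ as in Model F. The draw is *admissible* if $\{x:Ax\le b\}$ is a nonempty subset of $\Omega$ on which the fractional criteria have positive numerators. The other draws are discarded, and count as zero in the expectations below.

If the mean instance is admissible, strictly feasible, and has its feasible region in the interior of $\Omega$, the probability of admissibility tends to 1 as $\sigma,\tau\to0$.

**Theorem 4** *For a perturbed instance of $P_q$,*

$$\mathbb EN\le C_q\,nK\Lambda^{(q-1)/2},\qquad K=\prod_j\Big(1+p_j\log_2\frac{\max_\Omega v_j}{\min_\Omega v_j}\Big).$$

*In particular, for Problem $P$,*

$$\mathbb EN=O\Big(Kn^2m^{1/4}\sqrt{\ln(m+1)/(\sigma\tau)}\Big).$$

*Proof* The functions $D_j=v_j^{p_j}$ are convex, and $N=N^+$ on admissible draws. Apply Theorem 2. ∎

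*Remark 1* Suppose that in $P$ only the linear criterion and $b$ are perturbed, and that both affine functions in the ratio are positive on $\Omega$. Theorem 1 then gives $\mathbb EN=O(n^3\sqrt m\ln(m+1)/(\sigma\tau))$, uniformly in $c,c_0,d,d_0,\alpha,\beta$.

## 4 Sequential methods

### 4.1 Any number of criteria

An instance of $P_q$ is called *regular* if the following conditions hold:

i) the rows of $A_{I(x)}$ are independent for every $x\in X$;

ii) for all $J\subseteq\{1,\dots,m\}$ and $S\subseteq\{1,\dots,q\}$, the restrictions of the forms $c_j$, $j\in S$, to
$$L_{J,S}=\{e:A_Je=0,\ d_j^Te=0\text{ for }j\in S\}$$
have rank $\min\{|S|,\dim L_{J,S}\}$.

The subspaces $L_{J,S}$ are finitely many and are not random. Hence almost every admissible draw is regular.

**Lemma 3** *In a regular instance, $x\in X$ is efficient if and only if there is $w$ with*

$$w\ge0,\qquad\sum_jw_j=1,\qquad\sum_jw_jg_j(x)\in\operatorname{cone}\{A_i^T:i\in I(x)\}. \tag{5}$$

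*In this case $n-2q+1\le|I(x)|\le n$.*

*Proof* If $x$ is efficient, no $e$ satisfies $A_{I(x)}e\le0$ and $g_j(x)^Te>0$ for all $j$. Motzkin's theorem of the alternative gives (5).

Conversely, write $\sum_j w_jg_j(x)=\sum_{i\in I(x)}\lambda_iA_i^T$ with $\lambda\ge0$. Let $S$ and $J$ be the supports of $w$ and $\lambda$, and let $L=L_{J,S}$. The nontrivial combination $\sum_{j\in S}w_jv_j(x)c_j$ vanishes on $L$. By ii), the restricted forms have rank $\dim L<|S|$. Consequently

$$n-|J|\le\dim L+|S|\le2q-1,$$

which, together with i), gives the bounds on $|I(x)|$.

If $x+e\in X$ and $f(x+e)\ge f(x)$, Lemma 2 yields

$$0\le\sum_j w_jg_j(x)^Te=\sum_i\lambda_iA_ie\le0,$$

and every term of both sums vanishes. By Lemma 2 again, $e\in L$ and $c_j^Te=0$ for $j\in S$. Since these forms have rank $\dim L$, we get $e=0$. ∎

Call two index sets *neighbours* if one contains the other and both have between $n-2q+1$ and $n$ elements. The method starts from the active set of one efficient point. Whenever a set is accepted, each of its untested neighbours $I$ is tested. It is accepted if the following system in $(x,w)$ is solvable:

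$$A_Ix=b_I,\qquad A_ix<b_i\ \ (i\notin I),\qquad (5)\text{ with }I(x)=I. \tag{6}$$

**Theorem 5** *Fix $q$. Given a regular instance of $P_q$ and one efficient point, the method finds all the active sets of efficient points in $N(m+n)^{O(q)}$ real arithmetic operations and comparisons. The set $X_E$ is the disjoint union of the $x$-projections of the accepted systems (6). For a perturbed instance the expected number of operations is at most*

$$C_qK(m+n)^{O(q)}(\sigma\tau)^{-(q-1)/2}.$$

*If some criterion is affine, one linear program provides the starting point.*

*Proof* By Lemma 3, (6) describes exactly the efficient points with active set $I$. Suppose that some of these sets are never reached. By the bounds in Lemma 3, there is no inclusion between an accepted set and a missed one.

Split $X_E$ according to whether $I(x)$ is accepted or missed, and let $x^k\to x$ with all $x^k$ in one part. By compactness $x\in X_E$. Since $I(x^k)\subseteq I(x)$ for large $k$, the point $x$ lies in the same part. Both parts are therefore closed, contrary to the connectedness in Theorem 3.

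A set has at most $2(m+1)^{2q-1}$ neighbours. Those with dependent rows are rejected at once. For the others, Gaussian elimination expresses $x$ through at most $2q-1$ parameters, and describes the cone in (5) by $n$ linear conditions. Since $g_j$ is affine, (6) becomes a system of $O(m+n+q)$ polynomial conditions of degree at most 2 in at most $3q-1$ variables.

The solvability of $s$ such conditions in $k$ variables can be decided in $(2s)^{O(k)}$ real operations [15]. This proves the first bound, and Theorem 4 gives the second. Finally, any maximizer of an affine criterion satisfies (5), and so is efficient. ∎

### 4.2 The bicriteria problem without regularity

We return to $P$, with $f_1=u/v^p$. Equality constraints may be written as pairs of inequalities. As in [8], let $\theta_{\max}=\max_Xa^Tx$, and let $\theta_{\min}$ be the largest value of $a^Tx$ at a maximizer of $f_1$.

By [8, Theorem 3], for $\theta\in[\theta_{\min},\theta_{\max}]$ the maximizers of $f_1$ on $X\cap\{a^Tx\ge\theta\}$ and on $X\cap\{a^Tx=\theta\}$ coincide, and their union over $\theta$ is $X_E$. Put $\pi(x)=(u(x),v(x),a^Tx)$. By Lemma 2, the maximizers at level $\theta$ have a common image $\Gamma(\theta)$ under $\pi$.

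**Theorem 6** *The curve $\Gamma$ is polygonal, with at most $N$ sides. Thus the frontier of $P$ is a point or a union of at most $N$ arcs of the form*

$$\theta\mapsto\Big(\frac{(k_1+k_2\theta)^\alpha}{(k_3+k_4\theta)^\beta},\ \theta\Big).$$

*For rational data, including $p=\beta/\alpha$, the maximal sides can be listed in order, with time polynomial in the input length before, between and after the outputs.*

*Proof* *Structure.* Let $W$ be the set of $x\in X$ which maximize $f_1$ on $\{z\in X:a^Tz\ge a^Tx\}$. It consists of $X_E$ and of the maximizers of $f_1$ on $X$. So $\pi(W)$ has at most one point at each level, and its $(u,v)$-part is constant at levels $\theta\le\theta_{\min}$. Define

$$\mathcal R_I=\big\{r:\ c-prd+\lambda a\in\operatorname{cone}\{A_i^T:i\in I\}\text{ for some }\lambda\ge0\big\}.$$

This is a closed interval, possibly empty or unbounded, which can be found by two linear programs. By pseudoconcavity and the Karush–Kuhn–Tucker conditions,

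$$x\in W\iff u(x)/v(x)\in\mathcal R_{I(x)}. \tag{7}$$

Hence the polytopes $W_I=\{x\in X:A_Ix=b_I,\ u(x)/v(x)\in\mathcal R_I\}$ lie in $W$, and $N$ of them cover $X_E$. Each nonempty $\pi(W_I)$ is convex and has at most one point at each level, so it is a segment or a point. The curve $\Gamma$ is continuous because $\pi(X_E)$ is compact. The first assertion follows.

A corner of $\Gamma$ cannot be interior to a segment $\pi(W_I)$, and neither can $\Gamma(\theta_{\max})$. The same holds for $\Gamma(\theta_{\min})$, since otherwise $(u,v)$ would be constant on that segment, contrary to the definition of $\theta_{\min}$. All these points are therefore images of vertices of polytopes $W_I$. For rational data they have polynomial encoding length.

*Initialization.* Write $\Gamma(\theta_{\max})=(u^*,v^*,\theta_{\max})$ and $r^*=u^*/v^*$. On the face $F=X\cap\{a^Tx=\theta_{\max}\}$ the pair $(u^*,v^*)$ maximizes $u-pr^*v$. If $r>0$ and $(u',v')$ maximizes $u-prv$ on $F$, then

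$$pr(v'-v^*)\le u'-u^*\le pr^*(v'-v^*).$$

For $r<r^*$ this gives $v'\ge v^*$ and $u'>rv'$. For $r>r^*$ it gives $v'\le v^*$ and $u'<rv'$. Bisection followed by continued fractions thus finds $r^*$ in polynomial time. Maximizing $u-pr^*v$ on $F\cap\{u=r^*v\}$ then gives $(u^*,v^*)$.

*Iteration.* Let $y=(u,v,\theta)$ be the current corner or end of $\Gamma$.

1. Find a vertex $x$ of $\{x\in X:\pi(x)=y\}$, and put $T=\{e:A_{I(x)}e\le0,\ a^Te=-1\}$.
2. Compute $\nu=\max_{e\in T}(c^Te/u-p\,d^Te/v)$. If $T=\emptyset$ or $\nu\le0$, stop.
3. Find the interval of values of $d^Te/v$ over the optimal vectors $e$. Let $V$ be its point nearest to $-\nu/(p-1)$, and put $\Delta=(u(\nu+pV),\,vV,\,-1)$.
4. Find the largest $s_1$ such that $y+s_1\Delta=\pi(x^1)$ for some $x^1\in X$. Put $I=I((x+x^1)/2)$ and compute $\mathcal R_I$.
5. Let $s^*$ be the largest $s\in[0,s_1]$ for which the ratio of the first two coordinates of $y+s\Delta$ lies in $\mathcal R_I$. Output $[y,y+s^*\Delta]$ and continue from $y+s^*\Delta$.

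If $\theta=\theta_{\min}$, then $x$ maximizes $f_1$ and the method stops. Suppose $\theta>\theta_{\min}$. Lemma 2, applied to $x$ and a maximizer of $f_1$, shows that $T\ne\emptyset$ and $\nu>0$.

The next side of $\Gamma$ is traced by $\pi(x+se^*)$ for some $e^*\in T$. For each $e\in T$ we have $f_1(x+se)\le f_1(x+se^*)$ when $s>0$ is small. Writing $U_e=c^Te/u$ and $V_e=d^Te/v$,

$$\ln f_1(x+se)=\ln f_1(x)+s(U_e-pV_e)-\tfrac{s^2}2(U_e^2-pV_e^2)+O(s^3).$$

So $e^*$ is optimal in Step 2, and among the optimal vectors it minimizes

$$U_e^2-pV_e^2=\nu^2+2p\nu V_e+p(p-1)V_e^2.$$

Hence $\Delta$ is the direction of the next side.

The active set equals $I$ throughout the open segment $(x,x^1)$, and $u/v$ is monotone there. By (7), Step 5 gives the longest segment of $\pi(W)$ leaving $y$ in direction $\Delta$. It does not pass below $\theta_{\min}$, because $(u,v)$ is not constant on it. It therefore ends at the next corner or at the end of $\Gamma$.

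Each iteration solves at most seven linear programs. Their sizes are polynomial in the input length, because the size of $y$ is. ∎

## 5 Examples and sharpness of the bounds

We begin with the hypotheses of Theorem 3.

*Example 1* One criterion with $\alpha=\beta$ can destroy compactness. On $[0,1]^2$ let

$$f(x)=\Big(x_1,\ x_2,\ 2-\frac{x_2}{2-x_1}\Big).$$

Every point with $x_2>0$ is efficient, since increasing either coordinate decreases $f_3$. However, $(0,0)$ is dominated by $(1,0)$.

*Example 2* Some condition on the fibres is needed for the connectedness of $X_E$. For $f=(x_1^2,x_2)$ on $[-1,1]\times[0,1]$, every local maximum of $f_1$ is global, but $X_E=\{(\pm1,1)\}$. The general statement in [8, Theorem 6] thus requires a further hypothesis. Its application to $P$ is valid, by Theorem 3.

The next result shows that the exponents in Theorems 1, 2 and 4 are exact. Its first building block adapts the folding construction of Ben-Tal and Nemirovski [4], which was used for smoothed shadow lower bounds in [12].

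**Theorem 7** *Fix $q\ge2$ and $p>1$. There is a constant $C$ with the following property. Let $\ell\ge2$ be an integer, and let $0\le\sigma,\tau\le\ell^{-C}$ satisfy $\sigma\tau\le\ell^{-C}4^{-\ell}$. Then there exist, with $n,m\le C\ell$:*

*i) a perturbed instance of $P_q$, with exactly one fractional criterion, $p_1=p$ and $K\le1+3p$, which with probability at least $1/2$ is admissible and has $N\ge2^{(q-1)(\ell-1)}$;*

*ii) an instance of Model Q which with probability at least $1/2$ has $N\ge2^{q(\ell-1)}$.*

*Proof* Put $\gamma=2+1/\ell$, $\zeta=1/(100q\ell)$ and $\zeta'=3q\zeta$. Let $B,\rho\in(0,1]$ satisfy $B\rho=\gamma^{-2\ell}$. We first build instances that tolerate arbitrary errors of size $\zeta B$ in the right-hand sides and $\zeta\rho$ in the coefficients of the $u_j$. They are normalized at the end.

*The folding block.* Let $\kappa_i=\max\{\gamma^{-2i},B\}$, and use variables $z_i=\kappa_it_i$ for $0\le i\le\ell$. Impose

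$$t_i\pm\gamma t_{i-1}\le1\quad(1\le i\le\ell),\qquad -t_\ell\le1.$$

When written in the variables $z$, the constraints of level $i$ are multiplied by $\kappa_i$, and the last one by $\kappa_\ell$. Their coefficients are then at most $\gamma$ in absolute value. In the $t$-form the right-hand side errors are at most $\zeta$. Downward induction gives $|t_i|\le1+\zeta$ on the perturbed block.

For signs $s_0,\dots,s_{\ell-2}\in\{\pm1\}$, make tight both constraints $t_\ell\pm\gamma t_{\ell-1}\le1$ and the constraints $t_i+\gamma s_{i-1}t_{i-1}\le1$ for $1\le i<\ell$. Without errors the unique solution has $t_\ell=1$, $t_{\ell-1}=0$ and

$$|t_i|\le\frac1{\gamma-1}=\frac\ell{\ell+1}\qquad(i<\ell).$$

The other constraint of level $i<\ell$ has slack $2(1-t_i)\ge2/(\ell+1)$, and the lower bound on $t_\ell$ has slack 2. By downward induction the errors move each $t_i$ by at most $\zeta$, and so each slack by at most $5\zeta$. We obtain $2^{\ell-1}$ distinct vertices.

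*The affine functions.* Take one block $t^j$ for each $j\in J$, where $J=\{1,\dots,q-1\}$ in case i) and $J=\{2,\dots,q-1\}$ in case ii). Add a variable $y$ with constraints $|y|\le2$. Before the errors are added, let

$$u_j=t_0^j+3\quad(j\in J),\qquad u_q=-y+\sum_{j\in J}\Big(-2t_0^j+\sum_{i=1}^\ell\gamma^{-2i}t_i^j\Big).$$

For $w\in[1,3]^J$ let $\Phi_w=u_q+\sum_{j\in J}w_ju_j$, errors included. Since $\rho\kappa_i\le\gamma^{-2i}$, the coefficient of $t_i^j$ in $\Phi_w$ is $\gamma^{-2i}(1+e_i^j)$ for $i\ge1$, and $w_j-2+e_0^j$ for $i=0$. Here the $e^j_i$ are continuous in $w$, and $|e_i^j|\le\zeta'$.

Choose one of the above vertices in each block. We claim that, for some $w$, these vertices are the unique maximizers of $\Phi_w$ in their blocks.

Omit the index $j$. Give each tight constraint of level $\ell$ the multiplier $\gamma^{-2\ell}(1+e_\ell)/2$. Give the tight constraint of level $i<\ell$ the multiplier $\gamma^{-2i}r_i$, where

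$$r_{\ell-1}=1+e_{\ell-1},\qquad r_i=1+e_i-s_ir_{i+1}/\gamma\quad(1\le i\le\ell-2).$$

These multipliers reproduce the coefficients of $t_1,\dots,t_\ell$. By induction $|r_i|\le(1+\zeta')\gamma/(\gamma-1)$, and hence

$$r_i\ge1-\zeta'-(1+\zeta')\frac\ell{\ell+1}>0.$$

They assign to $t_0$ the coefficient $\nu_j(w)=s_0r_1/\gamma$, which satisfies $|\nu_j(w)|\le1-\zeta'$. The continuous map $w\mapsto(2+\nu_j(w)-e_0^j(w))_{j\in J}$ sends $[1,3]^J$ into itself, so Brouwer's theorem gives a fixed point. There the positive multipliers reproduce all the block coefficients of $\Phi_w$, which proves the claim.

*Case i).* Let $\Omega$ be the box $|z^j_i|\le2$, $|y|\le3$. Put $f_1=u_1/(y+4)^p$ and $f_j=u_j$ for $j\ge2$. Then $K=1+p\log_27$, the perturbed polytope lies in $\Omega$, and $u_1>0$ on it.

The chosen vertices, together with the least feasible $y$, form the unique maximizer $x^*$ of $\Phi_w$. This point also minimizes the denominator. So $f(x)\ge f(x^*)$ implies $u_j(x)\ge u_j(x^*)$ for all $j$, and hence $x=x^*$. This gives $2^{(q-1)(\ell-1)}$ efficient vertices.

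*Case ii).* Add variables $\xi\in\mathbb R^{2\ell}$ with constraints $|\xi_i|\le B$, and include the bounds $|\xi_i|\le2B$ in the box $\Omega$. Let $\omega:\mathbb R\to[-1,1]^{2\ell}$ take all $4^\ell$ sign vectors at the points $\theta_k=k4^{-\ell}$, $1\le k\le4^\ell$. Interpolate linearly between these points, and keep $\omega$ constant outside them.

Put $\delta=\rho/(16\ell)$. On $\Omega$, the map $\theta\mapsto\delta\,\omega(\theta)^T\xi$ has Lipschitz constant at most $8\ell\delta B4^\ell\le1/2$. Therefore the equation

$$\theta=y+\delta\,\omega(\theta)^T\xi$$

defines a continuous function $\theta=f_1(y,\xi)$. Its upper level sets are given by the linear inequalities $y+\delta\,\omega(\theta)^T\xi\ge\theta$, so it is quasiconcave.

Maximize $\Phi_w$ on $X\cap\{f_1\ge\theta_k\}$. The coefficient of $y$ is at most $-1+\zeta'$. Hence $y=\theta_k-\delta\,\omega(\theta_k)^T\xi$ at the optimum; this value is feasible because it lies in $[-1/4,5/4]$. After this substitution the coefficient of $\xi_i$ has the sign of $\omega_i(\theta_k)$, since $(1-\zeta')\delta>\zeta'\rho$.

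The maximizer is thus unique, and consequently efficient. Its active set determines the sign vector $\omega(\theta_k)$ and the chosen vertices. Hence $N\ge4^\ell2^{(q-2)(\ell-1)}\ge2^{q(\ell-1)}$.

*Normalization.* There are $O(\ell)$ variables and constraints, and all coefficients are bounded. Rescaling the variables, the rows and the functions $u_j$ by factors polynomial in $\ell$ gives the normalization of Section 2. With probability at least $1/2$, each of the $O(\ell)$ Gaussian errors is at most $O(\ell)$ standard deviations. So there is $L\geq1$, polynomial in $\ell$ and independent of $B$, such that the errors in the original scale are then at most $\zeta L\tau$ and $\zeta L\sigma$.

Since $\gamma^{2\ell}\le3\cdot4^\ell$, a large enough $C$ ensures $L\sigma\le1$, $L\tau\le1$ and $L^2\sigma\tau\le\gamma^{-2\ell}$. Take $B=\max\{L\tau,\gamma^{-2\ell}\}$. Then $B\ge L\tau$ and $\rho=\gamma^{-2\ell}/B\ge L\sigma$, as required. ∎

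*Remark 2* Take $\sigma=\tau=\ell^{-C}2^{-\ell}$ and let $\ell\to\infty$. A bound $\mathbb EN\le\operatorname{poly}(n,m,K)(\sigma\tau)^{-\chi}$ for $P_q$ then forces $\chi\ge(q-1)/2$. A bound $\operatorname{poly}(n,m)(\sigma\tau)^{-\chi}$ in Model Q forces $\chi\ge q/2$.

If one noise level is zero and the other is $\ell^{-C}$, the count is exponential in the dimension. Both perturbations are therefore needed, already for $P$. For the failure of perturbing only the auxiliary objective of a parametric linear program, see [5].

## 6 Conclusions

The compactness and connectedness obtained in [8] for Problem $P$ hold for any number of criteria of the same kinds. For regular instances they lead to an exact method, whose expected cost under the Gaussian model is polynomial in $n$, $m$, $K$ and $1/(\sigma\tau)$ when $q$ is fixed. The optimal noise exponent for the number of visited faces is $(q-1)/2$ for perturbed ratios, and $q/2$ for one arbitrary continuous quasiconcave criterion with perturbed affine ones. We do not claim that the powers of $n$ and $m$, or the factor $K$, are optimal.
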